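# Avoidable and Unavoidable Switches of Flat Outputs in Systems with at Least Three Inputs, and Application to Route Planning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A trajectory of a flat system that avoids the intrinsic singularities is usually followed by switching between the charts of a Lie-Bäcklund atlas. We ask whether switching is ever necessary when flat outputs of every order are allowed. For systems $\dot x=f(x,u)$ with $u\in\mathbb R^m$ and $m\ge3$, the answer depends on the regularity of the flat outputs. With $C^\infty$ flat outputs, it is never necessary: a smooth trajectory on a compact time interval, at each point of which the system is flat, lies in a single time-invariant chart. With analytic flat outputs, it can be unavoidable. For each $m\ge3$ we give a polynomial system with $m+1$ states that has, for every $N\ge1$, a trajectory free of intrinsic singularities requiring exactly $N$ switches. The two-input case is left open.

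## 1 Introduction

Differential flatness [4, 5, 11] reduces motion planning for a system

$$\dot x=f(x,u),\qquad x\in X,\quad u\in\mathbb R^m, \tag{1}$$

to the choice of a curve in $\mathbb R^m$. Informally, a flat output is an $m$-tuple $y$ of differentially independent functions of $x$, $u$ and finitely many derivatives of $u$, from which $x$ and $u$ can be recovered without integration.

Flat outputs are in general only local. Kaminski, Lévine and Ollivier [9] organized them into a *Lie-Bäcklund atlas*. They call a singularity *intrinsic* if it lies in no chart, and *apparent* if it is missed by one chart but covered by another. A route through apparent singularities is then planned by changing charts on the way.

This definition concerns one point at a time, which suggests the following question.

> If a route meets no intrinsic singularity, can all its apparent singularities be removed at once, by one well chosen flat output? If not, how many switches does it need?

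Flat outputs cannot be glued by a partition of unity, because small perturbations destroy them. For instance, $x$ is a flat output of $\dot x=u$, while $x+\varepsilon\dot x$ is not. On the other hand, a proof that switching is necessary must exclude flat outputs of arbitrarily high order.

We answer the question for $m\ge3$, both for meromorphic flat outputs, as in [9], and for $C^\infty$ ones, as in [5, 10]. The two answers are opposite.

- Every route along which (1) is flat lies in one $C^\infty$ chart (Theorem 1). The route may be closed, intersect itself, or pass through flat equilibria. Nothing is assumed about the transition maps of the atlas.
- For an explicit polynomial system, every meromorphic flat output selects a simple real root of a polynomial whose coefficients are state variables. On slow one-to-one routes, the least number of analytic switches equals the least number of jumps of such a root (Theorem 2). This number is unbounded (Corollary 2).

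Earlier work constructs atlases [2, 9, 10], or studies the singularities of special classes of flat outputs, namely $x$-flat outputs [12] and equivariant configuration outputs [19]. The closest precedent for our first result is in Ollivier [15, §3.4]. There, two flat outputs of an aircraft that share three components are joined by a time-dependent combination of their fourth components. For controllable linear systems with polynomial time-varying coefficients and at least two inputs, flat outputs without singularities always exist [16]. We know of no earlier treatment of the question for general nonlinear systems.

Several ingredients are borrowed. Conjugating a map by a contraction is the classical way to prove uniqueness of tubular neighborhoods [7], and is also used for Cremona groups [1]. Here the contraction ratio has to depend on a coordinate that the map does not preserve. Our straightening procedure follows the pattern of [8] and uses a cyclic vector argument [3]. The analytic obstruction rests on the ruled manifold criterion of Rouchon and Sluis [17, 18]. To our knowledge, the idea of passing to symmetric functions, so that no ruling can be singled out, goes back to Ollivier's counterexample to the differential Lüroth problem [13].

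Section 2 defines switching numbers and proves the smooth result. Section 3 computes these numbers for the polynomial example, and Section 4 discusses what remains open.

## 2 Routes, Switches and Bridges between Flat Outputs

Let $X$ be a smooth $n$-dimensional manifold and let $f$ be smooth. We work on $\mathfrak X\triangleq X\times\mathbb R^m_\infty$, with coordinates $(x,u,\dot u,\dots)$, the product topology, and the Cartan field

$$\tau\triangleq f\,\frac{\partial}{\partial x}+\sum_{j\ge0}u^{(j+1)}\frac{\partial}{\partial u^{(j)}}.$$

A function is smooth, analytic or meromorphic if it is locally such a function of finitely many coordinates. We write $\dot g=\tau g$ and $\overline g=(g,\dot g,\ddot g,\dots)$.

**Definition 1.** A smooth map $y$ from an open subset of $\mathfrak X$ to $\mathbb R^m$ is a *flat output at* $p$ if $\overline y$ maps a neighborhood of $p$ bijectively onto an open subset of $\mathbb R^m_\infty$, with smooth inverse. It is a flat output *along* a set if it is one at each point of that set.

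A *smooth chart* is a pair $(U,y)$ such that $U$ is open, $y$ is a flat output along $U$, and $\overline y$ is one-to-one on $U$. For an analytic system, a flat output or chart is *analytic* if $\overline y$ and its local inverses are analytic.

**Definition 2.** A *route* is the prolongation $\gamma(t)=(x(t),u(t),\dot u(t),\dots)$ of a smooth solution of (1) on a compact interval of positive length. An *arc* is a one-to-one route.

The *smooth switching number* $\nu^\infty(\gamma)$ is the least $k$ such that the time interval can be divided into $k+1$ closed intervals, each mapped by $\gamma$ into one smooth chart. The *analytic switching number* $\nu^\omega(\gamma)$ is defined in the same way with analytic charts.

We use two standard facts about a compact subset $K$ of the metrizable space $\mathfrak X$.

**(F1)** Suppose that a germ of smooth (or analytic) map is given at each point of $K$, and that these germs come, locally on $K$, from a single map. Then they come from one map defined on a neighborhood of $K$ [6, Théorème II.3.3.1].

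**(F2)** If $y$ is a flat output along $K$ and $\overline y$ is one-to-one on $K$, then $y$ defines a chart on a neighborhood of $K$. Otherwise, pairs of distinct points with equal images would accumulate at a pair $(p,p)$ with $p\in K$, contradicting local injectivity.

### 2.1 The Sign of a Flat Output

Let $R\triangleq\operatorname{diag}(1,\dots,1,-1)$. To treat closed routes, we must orient all charts coherently.

**Proposition 1.** *One can attach a sign $\operatorname{sg}(y,p)=\pm1$ to every germ $y$ of flat output at a point $p$, so that it is locally constant in $p$ and $\operatorname{sg}(Ry,p)=-\operatorname{sg}(y,p)$.*

*Proof.* We first define the sign of an invertible $q\times q$ matrix $M$ over $\mathbb R[[t]][\partial]$, where $\partial=d/dt$. Put $L=\mathbb R[[t]]^q$, with standard basis $e_1,\dots,e_q$. Let $k\ge1$ bound the orders of $M$ and $M^{-1}$.

For $\mu\in[0,1]$, let $M_\mu$ be obtained by substituting $\partial+\mu/t$ for $\partial$. This substitution respects products, so $M_\mu$ acts bijectively on $\mathbb R((t))^q$. Both $M_\mu$ and its inverse map $t^jL$ into $t^{j-k}L$, whence

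$$t^kL\subset M_\mu L\subset t^{-k}L .$$

The space $M_\mu L/t^kL$ is the image of the first map and the kernel of the second map in

$$L/t^{2k}L\xrightarrow{\ M_\mu\ }t^{-k}L/t^kL\xrightarrow{\ M_\mu^{-1}\ }t^{-2k}L/L .$$

Its dimension is therefore both lower and upper semicontinuous in $\mu$. Consequently the spaces $W_\mu=t^{-k}L/M_\mu L$ form a vector bundle over $[0,1]$.

Since $M_0L=L$ and $M_1=t^{-1}Mt$, the fibers $W_0$ and $W_1$ have the respective bases

$$(t^{-k}e,\dots,t^{-2}e,\;t^{-1}e)\qquad\text{and}\qquad(t^{-k}e,\dots,t^{-2}e,\;t^{-1}Me),$$

where $e$ stands for the list $e_1,\dots,e_q$. Set $\operatorname{sg}M=1$ if they define the same orientation of the bundle, and $\operatorname{sg}M=-1$ otherwise.

Increasing $k$ adds the same constant complement to all fibers and to both bases, so the sign does not depend on $k$. The semicontinuity argument also applies with parameters. Hence the sign is locally constant when the Taylor coefficients of $M$ and $M^{-1}$ vary continuously and the orders stay bounded.

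For an invertible matrix $C$ of order zero, we claim that

$$\operatorname{sg}(MC)=\operatorname{sg}(CM)=\operatorname{sg}M\cdot\operatorname{sign}\det C(0). \tag{2}$$

The deformation $C(\varepsilon t)$ reduces the claim to constant $C$. Right multiplication by $C$ leaves the bundle unchanged and transforms the last block of the second basis by $C$. Left multiplication by $C$ maps the bundle of $M$ onto that of $CM$. The images of the two bases then differ from the bases for $CM$ by determinants $(\det C)^k$ and $(\det C)^{k-1}$. This proves (2).

Now let $y$ be a flat output at $p$. In local coordinates on $X$, form the square matrix of size $q=n+m$

$$M=\begin{pmatrix}\tau-\partial f/\partial x&-\partial f/\partial u\\[2pt] \partial y/\partial x&\sum_j(\partial y/\partial u^{(j)})\,\tau^j\end{pmatrix}$$

over the ring $D$ of polynomials in $\tau$ whose coefficients are germs at $p$. Its first $n$ rows are independent over $D$. The quotient of $D^q$ by these rows is the module of germs of 1-forms, which has basis $dy_1,\dots,dy_m$. Thus the rows of $M$ form a basis of $D^q$, and $M$ is invertible.

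Replace $\tau$ by $\partial$ and each coefficient $g$ by $\sum_j(\tau^jg)(p)\,t^j/j!$. Define $\operatorname{sg}(y,p)$ as the sign of the resulting matrix. It is locally constant in $p$.

A change of coordinates on $X$ with Jacobian $J$ conjugates $M$ by $\operatorname{diag}(J,I_m)$. Replacing $y$ by $Ry$ multiplies $M$ on the left by $\operatorname{diag}(I_n,R)$. By (2), the first operation preserves the sign and the second reverses it. ∎

### 2.2 Bridges

**Definition 3.** Let $y$ and $z$ be flat outputs along an arc. A *bridge* from $y$ to $z$ is a flat output along the arc that equals $y$ on a neighborhood in $\mathfrak X$ of the initial point, and $z$ on a neighborhood of the final point.

By (F1), bridges can be concatenated. A bridge along a subarc extends to the whole arc, by $y$ before the subarc and by $z$ after it.

Fix an arc $\beta$ with an interior point $p$. For flat outputs $y,z$ at $p$, write $y\sim z$ if every subarc of $\beta$ contained in a sufficiently small neighborhood of $p$ carries a bridge from $y$ to $z$ or to $Rz$. This relation is transitive: divide the subarc in two, and multiply the second bridge by $R$ if necessary.

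**Proposition 2.** *Let $m\ge2$, and let $y,z$ be flat outputs at $p$. Then $y\sim z$ in each of the following cases.*

**(a)** *$\dot y(p)\ne0$ and $z=h(y)$, where $h$ is a local diffeomorphism of $\mathbb R^m$.*

**(b)** *$\dot y_1(p)\ne0$, and $z$ is obtained from $y$ by replacing one component $y_i$, $i\ne1$, by $gy_i+h$. Here $g$ and $h$ are smooth functions of the other components and their derivatives, and $g(p)\ne0$.*

**(c)** *$y=(s,v)\in\mathbb R\times\mathbb R^{m-1}$, with $\dot s(p)\ne0$ and $v=0$ along $\beta$, and*

$$z=\bigl(s+A(\overline s,\overline v),\ v+B(\overline s,\overline v)\bigr), \tag{3}$$

*where $A$, $B$ and the first partial derivatives of $B$ vanish when $\overline v=0$.*

*Proof.* (a) Replacing $z$ by $Rz$ if necessary, assume that $h$ preserves orientation. Choose local coordinates $\zeta=(\zeta_1,\zeta')$ on $\mathbb R^m$ in which the curve $y\circ\beta$ runs along the first axis. Write $y=h_0(\zeta)$ and $z=h_1(\zeta)$, with

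$$h_i(\zeta)=c_i(\zeta_1)+D_i(\zeta_1)\zeta'+E_i(\zeta),\qquad E_i=O(|\zeta'|^2).$$

On the given subarc, we choose $c,D,E$ equal to $c_0,D_0,E_0$ near the initial end and to $c_1,D_1,E_1$ near the final end.

Since $m\ge2$, the curve $c$ can be taken immersed. The completions of a nonzero vector to a basis of given orientation form a connected set, so $D$ can be chosen with $(c',D)$ everywhere invertible. Take for $E$ a convex combination of $E_0$ and $E_1$. Then $c+D\zeta'+E$ is a local diffeomorphism along the axis, and gives the bridge.

(b) By (a), we may assume $g>0$. Let $\chi(y_1)\in[0,1]$ equal $0$ near the initial end of the subarc and $1$ near the final end. Replace $y_i$ by $(1-\chi+\chi g)y_i+\chi h$. This formula can be solved for $y_i$, so it defines a bridge.

(c) After the same affine change of $y_1$ and $z_1$, we may assume that $s$ increases through $0$ in the interior of the given subarc. The transition map $\psi=\overline z\circ\overline y^{-1}$ fixes the points of $S=\{\overline v=0\}$, and so does its inverse. Writing $z=(z_1,z')$, the identities $s=z_1-A$ and $v=z'-B$ then show that $\psi^{-1}$ also has the form (3).

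Choose a smooth function $\lambda$ that vanishes for $s\le0$ and is positive for $s>0$. Require that $\lambda=e^{-1/s}$ for small $s>0$, and that $\lambda=1$ near the final value of $s$. Let $\delta$ be the prolongation of $(s,v)\mapsto(s,\lambda(s)v)$. It fixes the points of $S$ and is invertible on $\{s>0\}$. Put

$$\psi^\lambda=\delta^{-1}\circ\psi\circ\delta\quad\text{for }s>0,\qquad\psi^\lambda=\mathrm{id}\quad\text{for }s\le0 .$$

This is a local Lie-Bäcklund isomorphism at each point of the subarc where $s\ne0$. It is the identity near the initial point, and equals $\psi$ near the final point.

It remains to examine the point where $s=0$. Nearby, for $s>0$, the components of order zero of $\psi^\lambda$ are

$$w_1=s+\alpha,\qquad w'=\frac{\lambda(s)}{\lambda(s+\alpha)}\left(v+\frac{B(\overline s,\overline{\lambda v})}{\lambda(s)}\right),\qquad\text{where }\alpha=A(\overline s,\overline{\lambda v}).$$

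These formulas involve finitely many coordinates. Call a function *negligible* if it and all its partial derivatives are $O(s^N)$ for every $N$ as $s\to0^+$, locally uniformly in the other coordinates.

Each time derivative of $\lambda v$ is $\lambda$ times a polynomial in $1/s$ and the coordinates. By Taylor's formula, $\alpha/\lambda$ and $B(\overline s,\overline{\lambda v})/\lambda^2$ are polynomials in $1/s$ whose coefficients are smooth across $s=0$. Hence $\alpha$ and $B(\overline s,\overline{\lambda v})/\lambda$ are negligible. It follows that $s+\alpha>0$ for small $s>0$, and that

$$\frac{\lambda(s)}{\lambda(s+\alpha)}-1=\exp\left(-\frac{\alpha/s^2}{1+\alpha/s}\right)-1$$

is negligible.

Thus $w-y$ is negligible. So $\psi^\lambda$ is smooth across $s=0$ and preserves the sign of $s$. The same holds for $(\psi^{-1})^\lambda$. These two maps are mutually inverse on $\{s>0\}$ and on $\{s\le0\}$, hence near the point under consideration. Therefore $w$ is a bridge. ∎

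We call the transformations in (a) and (b) *moves*. The inverse of a move is a move. The next proposition shows that, at suitably chosen points, the three cases generate an arbitrary transition map.

**Proposition 3.** *Let $m\ge3$. Let $y=(s,v)$ and $z$ be flat outputs at a point $p$ where $\overline v=0$ and $\dot s\ne0$. Every neighborhood of $p$ in $S=\{\overline v=0\}$ contains a point $p'$ at which finitely many moves bring $z$ to the form (3).*

*Proof.* The field $\tau$ is tangent to $S$, and $\overline s$ is a system of coordinates on $S$ near $p$. Starting from the given neighborhood, we replace $S$ finitely many times by a nonempty open subset, and take $p'$ in the last one. We assume $\dot s\neq0$ on $S$.

Let $\iota=z|_S$, a function of $\overline s$. Since $z$ is a flat output, $s$ is a smooth function of $\overline\iota$.

*Step 1: recovering $s$ from two components.* As $\dot s\ne0$, the vector $\dot\iota$ does not vanish identically. After shrinking $S$ and permuting the components, we have $\dot\iota_1\ne0$. Shrinking again, we have

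$$\iota_1=\iota_1(s,\dots,s^{(k)}),\qquad \partial\iota_1/\partial s^{(k)}\ne0.$$

We show that moves of type (a) make $s$ a smooth function of $\overline\iota_1$ and $\overline\iota_2$. This is clear if $k=0$, so let $k\ge1$.

Then $\xi=(s,\dots,s^{(k-1)})$ and $\overline\iota_1$ are local coordinates on $S$, with $\dot\xi=F(\xi,\iota_1)$ for some smooth $F$. Fix a short route in $S$, and along it an invertible matrix solution of $\dot\Xi=(\partial F/\partial\xi)\,\Xi$. To a function $g$ on $S$, attach the row vector

$$e_g(t)=(\partial g/\partial\xi)\,\Xi(t).$$

The chain rule gives $e_{\dot g}=\dot e_g$. Since $\xi$ is a function of $\overline\iota$, the vectors $e_{\iota_2},\dots,e_{\iota_m}$ and their derivatives span $\mathbb R^k$ at every time. In particular, no proper subspace contains all the $e_{\iota_j}(t)$ throughout an interval.

Consider all smooth combinations $e=\sum_{j\ge2}c_j(t)e_{\iota_j}$ and all interior times $t_0$. Choose them to maximize the number $r$ for which $e,\dot e,\dots,e^{(r-1)}$ are independent at $t_0$. By maximality, $e^{(r)}$ belongs to the span $W$ of these vectors near $t_0$. Hence $W$ is constant there.

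If $r<k$, there are an index $j$ and a nearby time $t_1$ with $e_{\iota_j}(t_1)\notin W$. The derivatives of orders $0,\dots,r$ of $e+(t-t_1)^re_{\iota_j}$ are then independent at $t_1$, a contradiction. Thus $r=k$.

After a permutation of $z_2,\dots,z_m$, we have $c_2(t_0)\ne0$. Since $\dot\iota_1\ne0$, we may write $c_j(t)=\tilde c_j(\iota_1(t))$. Replace $z_2$ by $\sum_{j\ge2}\tilde c_j(z_1)z_j$, a move of type (a). Now $e_{\iota_2}=e$, so the Jacobian of $(\iota_2,\dots,\iota_2^{(k-1)})$ with respect to $\xi$ is invertible at $t_0$. The implicit function theorem gives $s=\rho(\overline\iota_1,\overline\iota_2)$ on a smaller $S$.

*Step 2: straightening $S$.* The function $\sigma=\rho(\overline z_1,\overline z_2)$ equals $s$ on $S$. Replace $z_3$ by

$$z_3-\iota_3(\overline\sigma)+\sigma.$$

This is a move of type (b), after which $z_3=s$ on $S$. Exchange $z_1$ and $z_3$, updating $\iota$ accordingly. Then replace $z_j$ by $z_j-\iota_j(\overline z_1)$ for each $j\ge2$. These are again moves, and now $z=(s,0)$ on $S$.

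*Step 3: normalizing the linear part.* Write $z=(z_1,z')$. We have

$$z'=\Lambda v+(\text{terms of order at least two in }\overline v),$$

where $\Lambda$ is a square matrix of polynomials in $\tau$ with coefficients depending on $\overline s$. The inverse transition map also fixes $S$ pointwise. Its linear part therefore provides an inverse of $\Lambda$ of the same kind.

Apply the Euclidean algorithm to the first column of $\Lambda$, using row operations. Before each division, shrink $S$ so that every entry either is zero or has a nowhere vanishing leading coefficient. The column is reduced to a single nonzero entry. This entry is left invertible, so it has degree zero. The complementary block is again left invertible, and we proceed by induction.

In this way $\Lambda$ is reduced to the identity by three kinds of operations: permuting rows, multiplying a row by a nowhere vanishing function of $\overline s$, and adding $a(\overline s)\tau^l$ times one row to another.

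Perform these operations on the components of $z'$, with $\overline z_1$ in place of $\overline s$. They are moves, and they preserve $z=(s,0)$ on $S$. Since $\overline z_1-\overline s$ vanishes on $S$, they act on $\Lambda$ as the intended row operations. At the end $\Lambda=I$, which is (3). ∎

A given arc need not contain any of the points $p'$. We therefore displace the arc, build the bridge there, and pull it back.

**Proposition 4.** *Let $m\ge3$. Any two flat outputs $y,z$ of the same sign along an arc $\gamma$ are joined by a bridge along $\gamma$.*

*Proof.* It suffices to treat some subarc. Since $\gamma$ is one-to-one, $\dot y$ does not vanish identically on it. After restriction and a time translation, we may thus assume the following. There is a chart $(U,(s,v))$ containing $\gamma$, obtained from $y$ by a local diffeomorphism of $\mathbb R^m$, such that $z$ is a flat output along $U$ and

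$$(s,v)(\gamma(t))=(t,0),\qquad|t|\le\eta .$$

By compactness, there is $l\ge1$ such that every curve sufficiently $C^l$-close to $t\mapsto(t,0)$ corresponds to a route in $U$.

Take $p'$ from Proposition 3, close to $\gamma(0)$. By Borel's lemma, there is a diffeomorphism $\phi$ of $[-\eta,\eta]$ whose jet at $0$ is $\overline s(p')$, which is $C^l$-close to the identity and equals the identity near both ends. Indeed, the required corrections of order at most $l$ are small, and those of higher order can be made with arbitrarily small $C^l$ norm.

Let $\Theta$ be the prolongation of $(s,v)\mapsto(\phi(s),v)$. It is a Lie-Bäcklund isomorphism near $\gamma$, equal to the identity near the endpoints. It maps $\gamma$ to an arc $\beta\subset U\cap S$ through $p'$.

Propositions 2 and 3 give $y\sim(s,v)\sim z$ along $\beta$ at $p'$. Hence there is a bridge $w$ from $y$ to $z$ or $Rz$ along $\beta$, and $w\circ\Theta$ is such a bridge along $\gamma$. Its sign is constant by Proposition 1, so it ends at $z$. ∎

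### 2.3 One Smooth Chart along a Route

Smooth routes may stop, merge and separate infinitely often. Nevertheless, they can be cut along simple arcs.

**Proposition 5.** *Let $C$ be a compact subset of a finite union of routes, and let $g$ be smooth on $\mathfrak X$. There is a closed interval $J\subset(0,1)$ of positive length such that $C\cap g^{-1}(J)$ is a finite disjoint union of arcs, possibly empty, each mapped diffeomorphically onto $J$ by $g$.*

*Proof.* View the routes as one map $\gamma$ on a finite disjoint union $I$ of compact intervals. By Sard's theorem, we may choose $J$ free of critical values and endpoint values of $g\circ\gamma$. Then $\gamma(I)\cap g^{-1}(J)$ is a union of finitely many arcs. Parametrize them as $\beta_i:J\to\mathfrak X$, with $g(\beta_i(c))=c$.

The sets $\{c:\beta_i(c)=\beta_j(c)\}$ and $\{c:\beta_i(c)\in C\}$ are closed. A closed subset of an interval contains or misses some subinterval. After shrinking $J$ finitely many times, each of these sets is therefore empty or all of $J$. ∎

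**Theorem 1.** *Let system (1) be smooth, with $u\in\mathbb R^m$ and $m\ge3$. Let $K$ be a finite union of routes, each point of which lies in some smooth chart. Then $K$ is contained in a single smooth chart.*

*Proof.* *A flat output along $K$.* Write $K=K_1\cup\dots\cup K_r$, where $K_i$ is compact and lies in a connected chart $(U_i,y^i)$. By Proposition 1, we may assume that all the $y^i$ have sign $+1$.

Suppose that $y$ is a flat output of sign $+1$ along an open set $U\supset K_1\cup\dots\cup K_{i-1}$. Put $C=K_1\cup\dots\cup K_i$. The compact sets $C\setminus U_i$ and $C\setminus U$ are disjoint, so some smooth $g$ equals $0$ on the first and $1$ on the second.

Let $J$ be given by Proposition 5. The arcs of $C\cap g^{-1}(J)$ lie in $U\cap U_i$. Keep $y$ on $C\cap\{g\le\min J\}$, and use $y^i$ on $C\cap\{g\ge\max J\}$. On each arc, join them in the appropriate order by Proposition 4.

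By (F1), this defines a flat output along a neighborhood of $C$, and its sign is $+1$. By induction, we obtain a flat output $y$ along $K$.

*Injectivity.* Since $\overline y$ is locally one-to-one, the set

$$\Delta=\{(p,p')\in K\times K:\ p\ne p',\ \overline y(p)=\overline y(p')\}$$

is compact. If it is empty, we conclude by (F2). Otherwise, choose smooth functions $g_1,\dots,g_l$ such that each pair in $\Delta$ satisfies $g_j(p)=0$ and $g_j(p')=1$ for some $j$.

Apply Proposition 5 to $K$ and $g_j$. Each resulting arc has a subarc on which some component of $y$ has nonzero derivative. On that subarc, we can step between $0$ and $1$ by a function of this component. By (F1), we obtain a smooth function $\chi_j$ near $K$ which is locally a function of $y$ alone, equals $0$ on $K\cap\{g_j=0\}$, and equals $1$ on $K\cap\{g_j=1\}$. Thus $\chi=(\chi_1,\dots,\chi_l)$ separates every pair in $\Delta$.

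For $c=(c_1,\dots,c_l)\in(\mathbb R^m)^l$, put

$$y_c=y+\sum_j\chi_jc_j .$$

Near each point of $K$ we have $y_c=h_c(y)$, where $h_c$ is an embedding of a fixed ball for all small $c$. By compactness, $y_c$ is a flat output along $K$ for small $c$.

First consider pairs $p\ne p'$ in $K$ with $\chi(p)=\chi(p')$. For all small $c$, the map $\overline{y_c}$ separates all such pairs. Otherwise, counterexamples with $c\to0$ would accumulate at a pair with equal values of both $\chi$ and $\overline y$. Such a pair is of the form $(p,p)$, and this contradicts the local description of $y_c$.

Next consider pairs $\gamma(t),\gamma(t')$ at which some $\chi_j$ takes different values. The equation $y_c(\gamma(t))=y_c(\gamma(t'))$ then determines $c_j$ as a smooth function of $t$, $t'$ and the other $c_i$. Since

$$2+m(l-1)<ml,$$

the parameters $c$ for which such an equation has a solution form a null set.

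For small $c$ outside this null set, $\overline{y_c}$ is one-to-one on $K$. We conclude by (F2). ∎

**Corollary 1.** *If $m\ge3$, every route along which (1) is flat has $\nu^\infty=0$. A periodic trajectory along which (1) is flat stays in one smooth chart for all time.*

**Remark 1.** The new flat output does not depend explicitly on time. By compactness, it has finite order on a neighborhood of $K$. Outside finitely many arcs, which may be taken arbitrarily short, it is locally one of the original flat outputs, up to $R$ and an additive constant.

**Remark 2.** The theorem fails for $m=1$. Take $\dot x=u$ on the circle, and one full turn with $u=1$. A flat output $y$ depends locally on $x$ alone. Indeed, if it had order $k\ge1$ in $x$ on some open set, the forms $dy^{(j)}$ would have distinct positive orders and could not generate $dx$. Thus $\dot y\ne0$ along the route, which is impossible on a closed route.

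## 3 Application: Route Planning for a Polynomial System

We now show that the smooth flat outputs of Theorem 1 cannot in general be replaced by analytic or meromorphic ones.

### 3.1 The Model

Fix $m\ge3$ and let $x=(x_0,x_1,\dots,x_m)\in\mathbb R^{m+1}$. Put

$$Q(\xi)\triangleq\xi^m+x_1\xi^{m-1}+\dots+x_m,\qquad\dot Q(\xi)\triangleq u_1\xi^{m-1}+\dots+u_m .$$

If a monic polynomial $Q$ has roots $\xi_j$, counted with multiplicity, the resultant $\operatorname{Res}(Q,V)=\prod_jV(\xi_j)$ is a polynomial in the coefficients of $Q$ and $V$. Consider the polynomial system

$$\dot x_0=x_1+\operatorname{Res}(Q,\dot Q),\qquad\dot x_i=u_i,\quad i=1,\dots,m. \tag{4}$$

Since $u_i=\dot x_i$, its first equation is also an implicit representation in the sense of [9].

### 3.2 A Lie-Bäcklund Atlas for the Model

Near a state at which $Q$ has a simple real root $r$, write $Q=(\xi-r)G$, where

$$G=\xi^{m-1}+g_1\xi^{m-2}+\dots+g_{m-1}.$$

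Then $r$ and $g=(g_1,\dots,g_{m-1})$ are analytic local coordinates replacing $x_1,\dots,x_m$, and $x_1=g_1-r$. Introduce the polynomials

$$H(r,g,\dot g)\triangleq(-1)^m\operatorname{Res}(G,\dot G)\int_0^rG(\xi)^2\,d\xi,\qquad E(r,g,\dot g,\ddot g)\triangleq\frac{\partial H}{\partial g}\dot g+\frac{\partial H}{\partial\dot g}\ddot g .$$

As $H$ is homogeneous of degree $m-1$ in $\dot g$, we have

$$E(r,g,\varepsilon\dot g,\varepsilon^2\ddot g)=\varepsilon^mE(r,g,\dot g,\ddot g). \tag{5}$$

**Proposition 6.** *Put $h=x_0-H$. Then $(g,h)$ is an analytic flat output of (4) wherever $1+\partial E/\partial r\ne0$.*

*Proof.* We have $\dot Q=-\dot rG+(\xi-r)\dot G$. Evaluating at $r$ and at the roots of $G$ gives

$$\operatorname{Res}(Q,\dot Q)=(-1)^m\operatorname{Res}(G,\dot G)\,G(r)^2\,\dot r=\frac{\partial H}{\partial r}\,\dot r .$$

The first equation of (4) is therefore equivalent to

$$r+E(r,g,\dot g,\ddot g)=g_1-\dot h . \tag{6}$$

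By the implicit function theorem, (6) gives $r$ as an analytic function of $g,\dot g,\ddot g,\dot h$. We then recover $Q=(\xi-r)G$ and $x_0=h+H$. Conversely, these formulas turn every nearby jet of $(g,h)$ into a jet satisfying (4). ∎

### 3.3 Meromorphic Flat Outputs and Real Roots

Each of these flat outputs requires the choice of a root. No meromorphic flat output, of whatever order, avoids that choice.

**Proposition 7.** *Let $U\subset\mathfrak X$ be open and connected. Let $y$ be meromorphic on $U$ and an analytic flat output of (4) at some point $p\in U$. Then there is an analytic function $r$ on $U$ that is a simple real root of $Q$ at every point of $U$.*

*Proof.* The meromorphic functions on $U$ form a field $\mathfrak K$. By the identity theorem, $\mathfrak K$ embeds in the field of meromorphic germs at $p$.

Near $p$, write $x=\Phi(y,\dots,y^{(k)})$, with $k$ and $i$ chosen so that

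$$(V_0,V_1,\dots,V_m)\triangleq\partial\Phi/\partial y_i^{(k)}$$

is not identically zero. The partial derivatives of $\Phi$ are the unique coefficients expressing $dx$ in terms of the independent forms $dy,\dots,dy^{(k)}$. They solve a finite linear system over $\mathfrak K$, so they belong to $\mathfrak K$. Put $V(\xi)=V_1\xi^{m-1}+\dots+V_m$.

We now use the ruled manifold argument [17, 18]. Adding a small $\sigma$ to the coordinate $y_i^{(k+1)}$ leaves $x$ unchanged and adds $\sigma(V_0,\dots,V_m)$ to $\dot x$. Hence

$$\operatorname{Res}(Q,\dot Q+\sigma V)=\operatorname{Res}(Q,\dot Q)+\sigma V_0 \tag{7}$$

near $p$, and therefore in $\mathfrak K[\sigma]$.

Let $\xi_1,\dots,\xi_m$ be the roots of $Q$ in an algebraic closure of $\mathfrak K$. The discriminant of $Q$ and $\operatorname{Res}(Q,\dot Q)$ are nonzero polynomials in $(x,u)$. So the $\xi_j$ are distinct, and $\dot Q(\xi_j)\ne0$.

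The left side of (7) is $\prod_j\bigl(\dot Q(\xi_j)+\sigma V(\xi_j)\bigr)$. Its degree in $\sigma$ is the number of indices $j$ with $V(\xi_j)\ne0$, and by (7) this number is at most one. If it were zero, then $V=0$, and (7) would give $V_0=0$, which is excluded.

After renumbering, we thus have $V=V_1\prod_{j\ge2}(\xi-\xi_j)$ with $V_1\ne0$. Consequently

$$r\triangleq\xi_1=V_2/V_1-x_1\in\mathfrak K .$$

At each point of $U$, the germ of $r$ is a quotient of convergent power series in finitely many variables, and it satisfies the monic equation $Q(r)=0$. Rings of convergent real power series are factorial, hence integrally closed. So $r$ is analytic on $U$.

Finally, differentiating $Q(r)=0$ with respect to $x_m$ gives $Q'(r)\,\partial r/\partial x_m=-1$. The root is therefore simple everywhere. ∎

### 3.4 Route Planning

Let $\theta\mapsto Q_\theta$, $0\le\theta\le\theta_1$, be a smooth path of real monic polynomials of degree $m$, each having a simple real root. Let $\kappa$ be the least integer such that $[0,\theta_1]$ can be divided into $\kappa+1$ closed intervals, each carrying a continuous simple real root of $Q_\theta$. By compactness, $\kappa$ is finite.

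For $\varepsilon>0$, let $\gamma_\varepsilon$ be the route of (4) defined by $Q=Q_{\varepsilon t}$ and $x_0(0)=0$, for $0\le t\le\theta_1/\varepsilon$.

**Theorem 2.** *For all sufficiently small $\varepsilon>0$, each point of $\gamma_\varepsilon$ lies in an analytic chart, and*

$$\nu^\infty(\gamma_\varepsilon)=0,\qquad\nu^\omega(\gamma_\varepsilon)\ge\kappa .$$

*If moreover $\gamma_\varepsilon$ is one-to-one, then $\nu^\omega(\gamma_\varepsilon)=\kappa$.*

*Proof.* Suppose that a piece of the route lies in an analytic chart. Proposition 7, applied to the connected component containing the piece, gives a continuous simple real root along it. This proves the lower bound.

Now fix a subdivision into $\kappa+1$ intervals, with a continuous simple real root on each. These roots lie in some interval $[-\rho,\rho]$. The corresponding coefficients $g$ are smooth in $\theta$ on each piece.

By (5), $\partial E/\partial r=O(\varepsilon^m)$, uniformly for $r\in[-\rho,\rho]$ and for the values of $(g,\dot g,\ddot g)$ along the route. For small $\varepsilon$, the left side of (6) thus has positive derivative in $r$ throughout $[-\rho,\rho]$. Proposition 6 gives an analytic chart at each point, and Theorem 1 gives $\nu^\infty(\gamma_\varepsilon)=0$.

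Suppose that $\gamma_\varepsilon$ is one-to-one. On each piece, the germs $(g,h)$ attached to the chosen root define an analytic flat output, by (F1). Its jet determines $r\in[-\rho,\rho]$ uniquely through (6). It then determines all derivatives of $r$, as well as $x_0$, and hence the point of the route. By (F2), each piece lies in one analytic chart. ∎

**Corollary 2.** *For every $m\ge3$ and every $N\ge1$, system (4) has an analytic route, free of intrinsic singularities, with $\nu^\omega=N$ and $\nu^\infty=0$.*

*Proof.* For $m=3$, take

$$Q_\theta=\xi^3+3\xi\cos\theta+2\sin\theta,\qquad0\le\theta\le2\pi N. \tag{8}$$

Near $\theta=0$ there is only one real root, and it is simple. For $0<\theta<\pi$, Descartes' rule gives exactly one negative root. This root is simple and runs from $0$ to $-\sqrt3$. Likewise, for $\pi<\theta<2\pi$ there is exactly one positive root, which is simple and runs from $\sqrt3$ to $0$. No root vanishes on these two open intervals.

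A continuous real root on $[0,2\pi]$ would therefore take both values $-\sqrt3$ and $\sqrt3$ at $\theta=\pi$. So no piece of an admissible subdivision contains two multiples of $2\pi$, and $\kappa\ge N$. Cutting at the odd multiples of $\pi$ gives $\kappa=N$.

With $\theta=\varepsilon t$, the route is the helix

$$x_1=0,\qquad x_2=3\cos\theta,\qquad x_3=2\sin\theta,\qquad\dot x_0=\varepsilon^3\bigl(8\cos^3\theta+54\sin^2\theta\bigr).$$

It is one-to-one, since $x_0$ increases by $54\pi\varepsilon^2$ at each turn.

For odd $m>3$, multiply (8) by $(\xi^2+1)^{(m-3)/2}$. For even $m$, take, for $0\le\theta\le\pi N$,

$$Q_\theta=\Bigl((\xi-2)^2-\cos\theta-\tfrac12\Bigr)\Bigl((\xi+2)^2+\cos\theta-\tfrac12\Bigr)(\xi^2+1)^{(m-4)/2}.$$

Here no root vanishes. The real roots are positive at even multiples of $\pi$ and negative at odd multiples, so $\kappa\ge N$. Cutting at the zeros of $\cos\theta$ gives $\kappa=N$.

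In these last two cases, replace $\xi$ by $\xi-\theta$. This preserves $\kappa$ and gives $x_1=-m\theta$, so the route is one-to-one. Theorem 2 now applies in every case. ∎

**Remark 3.** Proposition 7 requires $y$ to be regular at one point only, and does not use injectivity of charts. Thus a connected neighborhood of the first turn of the helix carries no meromorphic flat output at all, even one with poles or apparent singularities.

**Remark 4.** Explicit time dependence does not lower the analytic count. The proof of Proposition 7 applies unchanged on $\mathbb R\times\mathfrak X$, with $x=\Phi(t,y,\dots,y^{(k)})$.

## 4 Concluding Remarks

For systems (1) with at least three inputs, apparent singularities never force a change of smooth flat output along a route. They can force arbitrarily many changes of analytic flat output, even for one polynomial system with four states and three inputs. The smooth and meromorphic versions of the Lie-Bäcklund atlas are therefore not interchangeable in global motion planning.

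Theorem 1 is an existence result. It gives no estimate of the order of the new flat output, of its numerical conditioning, or of the width of its chart around the route.

We have not settled the case $m=2$. A third component is used in the final general position argument and, more essentially, in Step 2 of Proposition 3. For two components, Ollivier [14] showed that differential birational transformations need not be products of triangular (de Jonquières) ones. It would be interesting to know whether two flat outputs of the same sign can nevertheless always be joined by a bridge.
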